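# Unmask and Compare: Near-Optimal Equivalence Testing with Subcube Conditioning via Absorbing Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether two unknown distributions on $[S]^d$ are equal takes exponentially many independent samples. The task becomes tractable under subcube conditioning, where the tester fixes some coordinates and samples the rest. The best known tester on $\{0,1\}^d$ makes $\widetilde O(d/\varepsilon^2)$ such queries, and Adar, Fischer and Levi asked whether sublinear dependence on $d$ is possible even for fixed $\varepsilon$. We determine the query complexity up to logarithmic factors. Our polynomial-time tester makes
$$\widetilde O\big((dS)^{3/4}/\varepsilon+\sqrt{dS}/\varepsilon^2\big)$$
queries for total variation distance $\varepsilon$, and $\widetilde O((dS)^{3/4}/\varepsilon^2)$ queries for Hellinger distance $\varepsilon$. Both bounds are tight for $2\le S\le d^3$, already on product distributions. The tester compares the two reverse absorbing diffusions, whose scores are the mean vectors of subcube samples. The analysis combines a one-sided score certificate, a multiscale normalization shared along a trajectory, and a Jensen argument that locates short-lived score differences in hindsight.

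## 1 Introduction

Two-sample testing, also called equivalence testing, asks whether two unknown distributions $p$ and $q$ are equal or far apart. With independent samples its cost is polynomial in the size of the domain [4, 14], and hence exponential in the dimension. One remedy is to assume structure, such as independent coordinates [6, 11]. Another is to leave the distributions arbitrary and strengthen the access to them. In the *subcube conditioning* model [7, 12], the tester supplies a partially masked string and receives a random completion. This is the interface of an ideal infilling model.

Uniformity on $\{0,1\}^d$ can be tested with $\widetilde\Theta(\sqrt d/\varepsilon^2)$ subcube queries [10]. Much less is known when both distributions are unknown. The first equivalence tester used $\widetilde O(d^2/\varepsilon^2)$ queries [7]. Adar, Fischer and Levi [1] reduced this to $\widetilde O(d/\varepsilon^2)$ and left open whether $o(d)$ queries suffice for fixed $\varepsilon$. Both testers expose coordinates in a fixed order, and testers restricted in this way need $\Omega(d/\log d)$ queries [12].

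Absorbing diffusion exposes coordinates in a random order. Liang, Huang, Lai, Shroff and Liang [22] base its convergence analysis on the fact that the score is needed only on unmasking transitions, where it is a known scalar times a posterior marginal (see also [24]). We use this fact for testing. A single subcube sample is an unbiased estimate of the *entire* score vector, so each query informs the tester about all masked coordinates at once. The difficulty is that these coordinates may be arbitrarily dependent, and the two scores may differ only briefly.

| Result | Domain | Distance | Queries |
|---|---|---|---|
| Upper bound [7] | $\{0,1\}^d$ | TV | $\widetilde O(d^2/\varepsilon^2)$ |
| Upper bound [1] | $\{0,1\}^d$ | TV | $\widetilde O(d/\varepsilon^2)$ |
| Lower bound implied by [11] | $\{0,1\}^d$ | TV | $\Omega(d^{3/4}/\varepsilon+\sqrt d/\varepsilon^2)$ |
| **This paper** | $[S]^d$ | TV | $\widetilde\Theta((dS)^{3/4}/\varepsilon+\sqrt{dS}/\varepsilon^2)$ |
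| **This paper** | $[S]^d$ | Hellinger | $\widetilde\Theta((dS)^{3/4}/\varepsilon^2)$ |

*Table 1: Equivalence testing of arbitrary distributions with subcube queries. Our upper bounds hold for every $S\ge2$, and our lower bounds for $S\le d^3$.*

### 1.1 Our Contributions

1. **Near-optimal testing in total variation:** We answer the equivalence question of [1] and obtain the optimal dependence on both $d$ and $\varepsilon$, up to logarithmic factors. No assumption is made on $p$ or $q$.
2. **Near-optimal testing in Hellinger distance:** The same tester attains the optimal rate in this stronger sense.
3. **Dependence on the alphabet:** Both rates remain optimal for $S\le d^3$. In this range, arbitrary distributions are no harder to compare than product distributions, up to logarithmic factors.
4. **Techniques for comparing absorbing scores:** We show how to certify that two scores are close without controlling the variance under the alternative. We also show how the future of a trajectory indicates where its past should be tested.

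## 2 Preliminaries of Subcube Conditioning and Absorbing Diffusion

A **state** is a string $z\in([S]\cup\{\mathrm{MASK}\})^d$. It determines the subcube of strings that agree with its unmasked entries. For a distribution $\nu$ on $[S]^d$, let $\nu(z)$ be the mass of this subcube and $\nu_z$ the conditional distribution on it.

A **subcube query** at $z$ returns an independent sample from $\nu_z$. If $\nu(z)=0$, then $\nu_z$ may be any fixed distribution on the subcube. If the oracle reports an error instead, the tester substitutes a uniform point of the subcube. An **equivalence tester** queries $p$ and $q$. It must accept when $p=q$ and reject when their distance is at least $\varepsilon$, in each case with probability at least $2/3$. The distances are
$$\mathrm{TV}(p,q)=\tfrac12\sum_x|p(x)-q(x)|,\qquad H^2(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .$$

A **symbol** is a pair $u=(i,a)\in[d]\times[S]$. We identify a string $x$ with its set of $d$ symbols and write $\mathbf 1_x$ for the indicator vector of this set. We also write $\nu_z$ for the vector of marginals $\nu_z(u)=\Pr_{x\sim\nu_z}[u\in x]$.

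The **forward absorbing process** masks every coordinate at rate one [3, 9]. At forward time $r$, its score for unmasking the symbol $u$ from the state $z$ is
$$\frac{e^{-r}}{1-e^{-r}}\,\nu_z(u).$$
This is [22, Lemma 1], in the form given by [24, Theorem 1] for a mask outside the alphabet. The time change $1-e^{-t}=e^{-r}$ removes the scalar.

The resulting **reverse process** can be generated with one query. Draw $X\sim\nu$, give each coordinate an independent $\mathrm{Exp}(1)$ clock, and let $z_t$ show the coordinates of $X$ whose clocks have rung by time $t$. We call $(z_t)$ a *$\nu$-trajectory*, set $z_t=z_0$ for $t<0$, and abbreviate $\nu_t=\nu_{z_t}$. Its law is denoted by $\mathbb P$ when $\nu=p$ and by $\mathbb Q$ when $\nu=q$.

Let $\mathcal F_t$ contain the trajectory up to time $t$. It may also contain independent randomness, and oracle answers obtained at these states by a rule that is the same under $\mathbb P$ and $\mathbb Q$. For nonnegative weights $W$ on symbols, put $\|f\|_W^2=\sum_uW_uf_u^2$.

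**Proposition 1.** *Along a $\nu$-trajectory the following hold.*

*(a) Given $\mathcal F_t$, the string $X$ has law $\nu_t$. Each symbol $u$ of a masked coordinate is revealed at rate $\nu_t(u)$.*

*(b) The likelihood ratio of $\mathbb Q$ to $\mathbb P$ on $\mathcal F_t$ is $R_t=q(z_t)/p(z_t)$. The same holds at bounded stopping times.*

*(c) The vector $\nu_t$ is a martingale. For $0\le r\le t$ and bounded $\mathcal F_r$-measurable weights $W$,*
$$\mathbb E\|\nu_t-\nu_r\|_W^2=\mathbb E\int_r^t\sum_{u}\sum_{v:\,\nu_s(v)>0}\frac{W_u\,\mathrm{Cov}_{\nu_s}(u,v)^2}{\nu_s(v)}\,ds ,$$
*where $\mathrm{Cov}(u,v)$ is the covariance of the indicators of $u$ and $v$.*

The proof is in Appendix B.

## 3 Main Results

### 3.1 The Tester and Its Cost

Let $n$ be the least power of $16$ with $n\ge dS$. The tester has one parameter, a power of two $B\ge2n^{3/4}$. Set
$$D=\sqrt n,\qquad \theta=1/D,\qquad \beta=n^{3/4}/B,\qquad T=\lceil3\log B\rceil,\qquad L=\lceil C_0\log B\rceil ,$$
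where $C_0$ is a large absolute constant. Operations on vectors are entrywise.

**Basic routines.**

- $\mathsf{Est}(z,N)$ returns the empirical marginal vector of $LN$ samples from $p_z$.
- $\mathsf{Gap}(\nu,\nu',W,N)$ returns the maximum of $L$ independent copies of $\sum_uW_u\bar\xi_u\bar\xi'_u$. Here $\bar\xi$ and $\bar\xi'$ are independent averages of $N$ copies of $\mathbf 1_Y-\mathbf 1_{Y'}$, with $Y\sim\nu$ and $Y'\sim\nu'$ independent.
- $\mathsf{Cap}(W,F,r)$, for weights $W\le F$, is read from the trajectory. It equals $nF$ if $r<0$, and otherwise equals
$$\sum_{u\text{ revealed by time }r}W_u+4D\Big(LF+\sum_{u\text{ revealed in }(r,r+\theta]}W_u\Big).$$
- $\mathsf{Certify}(z,w,\tau,s)$ runs through $N=N_0,2N_0,4N_0,\dots$, where $N_0=\lceil15\sqrt\tau/s\rceil$. At each stage it sets $w'=w+(\mathsf{Est}(z,N)-1/N)_+$. It terminates as soon as $\mathsf{Gap}(p_z,q_z,1/w',N)<s^2/4$.

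**Spot checks.** On a given trajectory, $\mathsf{Spot}(t,M)$ computes
$$W'=\frac1{\mathsf{Est}(z_{t-\theta},M)+1/M},\qquad w=\mathsf{Est}(z_t,M)+1/M,$$
$$\tau=8\,\mathsf{Cap}(W',M,t-\theta)+M\cdot\#\{u:1/w_u>8W'_u\}.$$
It then calls $\mathsf{Certify}(z_t,w,\tau,\sqrt{D/M})$.

**Runs.** $\mathsf{Run}(\nu,j)$ draws a $\nu$-trajectory and divides $[0,T)$ into *cells* $[g,g+\theta)$. It then takes four steps.

1. *Track.* For each level $\ell=0,\dots,\log_2D$, the multiples of $2^\ell\theta$ in $[0,T]$ are the *anchors* of that level. At each anchor $r$, compute $\mathsf{Est}(z_r,2^\ell)$. A symbol is *high* there if its estimate exceeds $50\cdot2^{-\ell}$, and *low* if its estimate is at most $5\cdot2^{-\ell}$. At each level, the *past anchor* of cell $g$ is the last anchor at or before $(g-2\theta)_+$. Its *next anchor* is the first one at or after $g+\theta$.

2. *Weigh.* Set $w_g(u)=2^{-\ell}$, where $\ell$ is the largest level at whose past anchor $u$ is not high. Level $0$ always qualifies. Set
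$$\tau_g=\mathsf{Cap}(1/w_g,D,g-2\theta),\qquad \kappa_g=\sqrt{\tau_g/D},$$
$$\hat e_g=\sum_\ell2^{-\ell}\,\#\{u:\ u\text{ is high at the past anchor and low at the next anchor of level }\ell\}.$$

3. *Flag.* Draw $g^-$ uniformly from $[g-\theta,g]$ and $g^+$ uniformly from $[g+2\theta,g+3\theta]$. Flag the cell if $j=1$, or $\hat e_g\ge j^2\kappa_g^2$, or
$$\mathsf{Gap}\big(\nu_{g^+},\,p_{g^-},\,1/w_g,\,10\sqrt D/j\big)\ge j^2\kappa_g^2/2 .$$

4. *Check.* In each flagged cell, and for each power of two $s\in[1,\sqrt{\tau_g}]$, draw a Poisson process of rate $s\kappa_g$. At each of its points $t$, call $\mathsf{Spot}(t,D)$ if $s=1$, and $\mathsf{Certify}(z_t,w_g,\tau_g,s)$ otherwise.

**The tester** executes the following independent jobs.

- For each power of two $M\in[D,B]$, it executes $B/M$ copies of $\mathsf{Spot}(t,M)$. Each uses a fresh $p$-trajectory and a uniform $t\in[0,T]$.
- For each $\nu\in\{p,q\}$ and each power of two $j\in[1,\sqrt D]$, it executes $j/\beta$ copies of $\mathsf{Run}(\nu,j)$.

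It accepts if all jobs finish within a total of $BL^{C_1}$ queries, where $C_1$ is an absolute constant. Otherwise it stops at this limit and rejects.

**Theorem 1.** *If $p=q$, the jobs use $BL^{O(1)}$ queries in expectation. Hence, for a suitable $C_1$, the tester accepts with probability at least $2/3$.*

The proof is in Appendix C. On every input, the tester makes $\widetilde O(B)$ queries and takes time polynomial in $B$.

### 3.2 Guarantees in Hellinger and Total Variation Distance

**Theorem 2.** *If the tester accepts with probability at least $1/3$, then*
$$H^2(p,q)\lesssim L^2\,n^{3/4}/B .$$
*Consequently, equivalence can be tested at Hellinger distance $\varepsilon$ with $\widetilde O((dS)^{3/4}/\varepsilon^2)$ subcube queries.*

Since $\mathrm{TV}\le H$, Theorem 2 already gives a sublinear tester in total variation. Its proof is in Appendix D. The next theorem sharpens the dependence on $\varepsilon$.

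**Theorem 3.** *If the tester accepts with probability at least $1/3$, then*
$$\mathrm{TV}(p,q)\lesssim L^2\,n^{3/4}/B+L\,\big(\sqrt n/B\big)^{1/2}.$$
*Consequently, equivalence can be tested at total variation distance $\varepsilon$ with*
$$\widetilde O\big((dS)^{3/4}/\varepsilon+\sqrt{dS}/\varepsilon^2\big)$$
*subcube queries.*

The proof is in Appendix E. Up to logarithms, this improves the binary bound of [1] by a factor of $d^{1/4}$ for constant $\varepsilon$, and by $\sqrt d$ for $\varepsilon\le d^{-1/4}$.

For larger alphabets, [1] allows conditioning on arbitrary product sets and obtains $\widetilde O(d\log S/\varepsilon^2)$. That oracle simulates subcube queries to the binary encoding of a string. In that model, Theorem 3 therefore holds with $dS$ replaced by $d\log S$.

### 3.3 Matching Lower Bounds

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $2\le S\le d^3$ and $\varepsilon\le\varepsilon_0$. Equivalence testing requires $\Omega((dS)^{3/4}/\varepsilon+\sqrt{dS}/\varepsilon^2)$ subcube queries in total variation distance, and $\Omega((dS)^{3/4}/\varepsilon^2)$ in Hellinger distance. This remains true when $p$ and $q$ are promised to be product distributions.*

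For $S=2$, the total variation bound follows from [11]. Appendix F adapts the standard construction with heavy and light symbols [4, 11, 14] to cover all the stated cases.

## 4 Overview of Key Proof Techniques

This section is informal and ignores logarithms. Write $\Delta_t=p_t-q_t$. A change of measure bounds $H^2(p,q)$ by the expected integral of
$$h_t=\sum_u\frac{\Delta_t(u)^2}{p_t(u)+q_t(u)},$$
stopped when $R_t$ leaves $(1/2,2)$. The tester must certify that this integral is small.

**One-Sided Certificates (Lemmas 2 and 4):** Suppose every sample has squared weighted norm at most $\tau$. With $\sqrt\tau/s$ samples, a mean difference of norm $s$ makes the inner-product statistic large with constant probability, whatever the covariance. Large variance can thus delay a certificate, but it cannot produce a false one. Variance needs to be controlled only when $p=q$. In that case a pinning inequality (Lemma 1) bounds the Frobenius norm of the normalized covariance by $\sqrt n$, on average over time.

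**Norm Bounds from a Delay (Lemma 3):** Rare symbols carry large weights, so a rare sample may have a huge norm. We fix the weights slightly before they are used. The coordinates revealed in the meantime form a random subsample of $X$ and estimate its norm. The resulting cap holds for essentially every sample from the current posterior.

**Shared Normalization (Lemma 6):** Recognizing symbols of probability $\delta$ costs $1/\delta$ samples, which most individual checks cannot afford. A run refreshes this information at intervals of length $\theta/\delta$, at total cost $\sqrt n$. An estimate becomes too large when a marginal drops. Since marginals are nonnegative martingales, a drop is still visible at the next anchor with constant probability, and $\hat e_g$ records it.

**Locating Differences in Hindsight (Lemmas 5 and 6):** Two random codes can have very different scores only during the few reveals that determine the codeword. Uniformly placed checks miss this window. However, if $p_t$ and $q_t$ are far apart, one of them is far from $p_{g^-}$. By Jensen's inequality, that distance persists in expectation along the corresponding trajectory. Comparing $g^-$ with $g^+$ therefore flags the right cells. When $p=q$, orthogonality of martingale increments keeps the flags rare.

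**From Hellinger to Total Variation (Lemma 7):** We follow the posterior probability of an optimal distinguishing event. Its drift is an inner product of $\Delta_t$ with a vector of influences. Large influences force the marginals to move within time $\theta$, so the same flags also locate the times at which score errors matter most.

## 5 Related Works

**Conditional sampling.** Conditional oracles were introduced in [12, 13]. See [21] for recent work on non-adaptive equivalence testing with general conditioning sets. In the subcube model, uniformity was studied in [10, 17], juntas in [16], and identity to a known distribution in [7, 8]. The closest results to ours are the equivalence tester of [1] and the uniformity tester of [10]. The latter introduced mean testing on random restrictions, and analyzes it through a robust Pisier inequality for the uniform measure. Our allocation of effort across dyadic scales is a form of Levin's work-balancing method, which [1] also uses.

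**Two-sample and mean testing.** Equivalence of product distributions was studied in [11] for binary alphabets and in [6] for larger ones. Inner-product statistics for means appear in [15, 19]. Normalizing by empirical marginals follows the flattening idea of [18]. Lemma 2 uses the fourth moment method [5].

**Absorbing diffusion and pinning.** The analysis in [22] turns accurate absorbing scores into a sampling guarantee. We take from it the score representation and the strategy of comparing reverse processes, and we verify score accuracy through queries. The stopped change of measure is a standard Hellinger-process argument [20]. Lemma 1 is a variant of the pinning lemma [23, 25], with a logarithmic barrier in place of entropy. Pinning in random order also underlies the parallel sampler of [2].

## 6 Conclusion

We have determined the subcube query complexity of equivalence testing up to logarithmic factors, in both total variation and Hellinger distance, for $S\le d^3$. We have not optimized the logarithms, and we do not claim optimality for larger alphabets. The analysis assumes exact conditional samples. Extending it to infilling models whose conditionals are only approximately consistent is a natural next step.

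---

## A List of Notations

The symbol $\lesssim$ hides absolute constants. In the proofs, $\widetilde O$ hides fixed powers of $L$. We set $\eta=1/B$ and define
$$W(x)=\sum_{u\in x}W_u,\qquad b_W(\nu)^2=\sum_{u,v}W_uW_v\,\mathrm{Cov}_\nu(u,v)^2,\qquad b(z)=b_{1/(p_z+\eta)}(p_z),\qquad b_t=b(z_t).$$
A number $\tau$ is a *valid cap* for $(W,\nu)$ if $\Pr_{x\sim\nu}[W(x)>\tau]\le e^{-L/8}$. In an integral over time, $g$ denotes the cell containing $t$. We always have $\tau_g\ge n$, and hence $\kappa_g\ge\sqrt D$.

An event is *negligible* if its probability is at most $(BL)^{O(1)}e^{-\Omega(L)}$. All weights, caps and rates, and all sample sizes below the query limit, are at most $(BL)^{O(1)}$. For large $C_0$, negligible events therefore change each expectation of such quantities by less than $B^{-2}$. We omit these errors.

By Chernoff's bound, outside a negligible event the estimate $\hat p=\mathsf{Est}(z,N)$ satisfies
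$$\tfrac12(p_z+1/N)\le\hat p+1/N\le2(p_z+1/N).\tag{1}$$
At an anchor $r$ of level $\ell$, with $\delta=2^{-\ell}$, this gives
$$\begin{aligned}\text{not high}&\Rightarrow p_r(u)+\delta\le102\delta, &\qquad \text{high}&\Rightarrow p_r(u)+\delta>25\delta,\\ \text{low}&\Rightarrow p_r(u)+\delta\le12\delta, &\qquad p_r(u)\le2\delta&\Rightarrow\text{low}.\end{aligned}\tag{2}$$

## B Proof of Proposition 1

The density of a history up to time $t$ is $\nu(z_t)$ times a factor that involves only the clocks and the auxiliary answers. This factor is the same for both trajectory laws and for all $X$ in the subcube of $z_t$. That proves (b) and the first claim in (a). Each remaining clock rings at rate one, which gives the jump rates.

By (a), $\nu_t=\mathbb E[\mathbf 1_X\mid\mathcal F_t]$ is a martingale. Revealing $v$ changes $\nu_t(u)$ by $\mathrm{Cov}_{\nu_t}(u,v)/\nu_t(v)$, and this occurs at rate $\nu_t(v)$. Symbols of revealed coordinates have zero covariance. The formula in (c) is thus the expected weighted quadratic variation. ∎

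## C Proof of Theorem 1

We use four lemmas, which are proved in Appendix G.

**Lemma 1 (Pinning).** *Let $\Phi(t)=-\mathbb E_{\mathbb P}\sum_u\log(p_t(u)+\eta)$. Then $\Phi$ is nondecreasing, and its total increase is at most $nL$. Under $\mathbb P$, for $r\le t$ and $\delta\ge\eta$:*

*(a) $\mathbb E\|p_t-p_r\|^2_{1/(p_r+\eta)}\le4(\Phi(t)-\Phi(r))$.*

*(b) $\mathbb E\,\#\{u:p_t(u)+\delta\le\frac12(p_r(u)+\delta)\}\le8(\Phi(t)-\Phi(r))$.*

*(c) $\mathbb E\int_0^\infty b_s^2\,ds\le4nL$.*

**Lemma 2 (One-Sided Mean Test).** *Let $m$ be the difference of the marginal vectors of $\nu$ and $\nu'$, and let $y\ge1/B$.*

*(a) Suppose $\tau$ is valid for $(W,\nu)$ and $(W,\nu')$, that $\|m\|_W^2\ge y$, and that $N\ge10\sqrt{\tau/y}$. Then $\mathsf{Gap}(\nu,\nu',W,N)\ge y/2$ outside a negligible event.*

*(b) Without these assumptions,*
$$\Pr[\mathsf{Gap}(\nu,\nu',W,N)\ge y/2]\lesssim L\Big(\frac{\|m\|_W^2}{y}+\frac{b_W(\nu)^2+b_W(\nu')^2}{N^2y^2}\Big).$$

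**Lemma 3 (Delayed Cap).** *Let $W\le F$ be $\mathcal F_r$-measurable, and let $\tau=\mathsf{Cap}(W,F,r)$. Along a $\nu$-trajectory, for each fixed $t\ge r+\theta$, the cap $\tau$ is valid for $(W,\nu_t)$ outside a negligible event. If $r\ge0$, then $\mathbb E\tau\le4\,\mathbb EW(X)+4DLF$.*

**Lemma 4 (Certification).** *Let $w\ge1/F\ge\eta$ and $s^2\ge D/B$.*

*(a) Suppose $\tau$ is valid for $(1/w,p_z)$ and $(1/w,q_z)$, and $\|p_z-q_z\|_{1/(w+p_z)}\ge s$. Then $\mathsf{Certify}(z,w,\tau,s)$ exceeds the query limit outside a negligible event.*

*(b) If $p=q$, its expected cost is $\widetilde O\big(1+\sqrt\tau/s+b(z)/s^2+\sqrt{b(z)F}/s\big)$.*

For the rest of this appendix, assume $p=q$.

**Cost of spot checks.** Let $\tau'_t$ be the cap computed by $\mathsf{Spot}(t,M)$. By (1), $\mathbb EW'(X)\le2n$. Also, $1/w_u>8W'_u$ implies that $p_t(u)+1/M\le\frac12(p_{t-\theta}(u)+1/M)$. Lemmas 1(b) and 3 then give, for $t\ge\theta$,
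$$\mathbb E\tau'_t\lesssim n+DLM+M(\Phi(t)-\Phi(t-\theta)).$$
For $t<\theta$ we have $\tau'_t\lesssim nM$. Since $n\theta=D\le M$, it follows that $\mathbb E\int_0^T\tau'_t\,dt=\widetilde O(MD)$.

Apply Lemma 4(b) with $F=M$. The conditional expected cost of the spot check is $\widetilde O(M\Xi_t)$, where, using Lemma 1(c),
$$\Xi_t=1+\sqrt{\tau'_t/(MD)}+b_t/D,\qquad \mathbb E\int_0^T\Xi_t^2\,dt=\widetilde O(1).\tag{3}$$
The spot-check jobs therefore cost $\widetilde O(B)$ in total.

**Caps and movement in a run.** Let $r_\ell(g)$ be the past anchor of level $\ell$. By (2),
$$\frac1{w_g}\lesssim\sum_\ell\frac1{p_{r_\ell(g)}+\eta}.\tag{4}$$
The expected weight of $X$ is thus $O(nL)$. Lemma 3 bounds $\mathbb E\tau_g$ for $g\ge2\theta$, and the first two cells have $\tau_g=nD$. Hence
$$\mathbb E\int_0^T\tau_g\,dt=\widetilde O(n).\tag{5}$$

Define $m_g=\mathbb E\|p_{g+3\theta}-p_{g-\theta}\|^2_{1/w_g}$. Fix a level $\ell$ and an anchor $r$. For the cells with $r_\ell(g)=r$, the windows $[(g-\theta)_+,g+3\theta]$ lie in $[r,r+6\cdot2^\ell\theta]$ and have bounded overlap. By orthogonality of martingale increments and Lemma 1(a),
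$$\sum_{g:\,r_\ell(g)=r}\mathbb E\|p_{g+3\theta}-p_{g-\theta}\|^2_{1/(p_r+\eta)}\lesssim\Phi(r+6\cdot2^\ell\theta)-\Phi(r).$$
Summing over $r$ and $\ell$ and using (4) gives $\sum_gm_g=\widetilde O(n)$.

By (2), a symbol counted in $\hat e_g$ at level $\ell$ has $p(u)+2^{-\ell}$ halved between its two anchors. Each time lies between the two level-$\ell$ anchors of only $O(2^\ell)$ cells. Lemma 1(b) therefore gives $\sum_g\mathbb E\hat e_g=\widetilde O(n)$.

**Flags.** Write $W=1/w_g$. Orthogonality gives $\mathbb E\|p_{g^+}-p_{g^-}\|_W^2\le m_g$. Since $W_v\le D\le D/p_t(v)$, Proposition 1(c) gives
$$\mathbb E\int_{(g-\theta)_+}^{g+3\theta}b_W(p_t)^2\,dt\le Dm_g .$$
The times $g^\pm$ are uniform in intervals of length $1/D$. Thus $\mathbb E\,b_W(p_{g^\pm})^2\le nm_g$, with the sole exception of $g^-$ in the first cell. In that case (4) gives $b_W(p_0)\le\sum_uW_up_0(u)\lesssim nL$, while $\tau_0=nD$.

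Let $j\ge2$. Apply Markov's inequality to $\hat e_g$, and Lemma 2(b) with $y=j^2\tau_g/D$. This yields
$$\mathbb E[\tau_g\mathbf 1\{g\text{ flagged}\}]\lesssim\frac{LD}{j^2}\,\mathbb E\Big[\hat e_g+\|p_{g^+}-p_{g^-}\|_W^2+\frac{b_W(p_{g^-})^2+b_W(p_{g^+})^2}{\tau_g}\Big].$$
Multiply by $\theta$, sum over cells, and use $\tau_g\ge n$. We obtain
$$\mathbb E\int_0^T\tau_g\mathbf 1\{g\text{ flagged}\}\,dt=\widetilde O(n/j^2).\tag{6}$$
For $j=1$, this is (5).

**Cost of a run.** Tracking costs $\widetilde O(D)$ and flagging costs $\widetilde O(D^{3/2}/j)$. Both are $\widetilde O(n^{3/4}/j)$.

By Lemma 4(b) with $F=D$, a check at level $s\ge2$ has conditional expected cost $\widetilde O((\sqrt{\tau_g}+b_t)/s)$. A check at level $1$ costs $\widetilde O(D\Xi_t)$. The checks of a run therefore cost, up to logarithmic factors,
$$\frac1{\sqrt D}\,\mathbb E\int_0^T\sqrt{\tau_g}\,\mathbf 1\{g\text{ flagged}\}\big(\sqrt{\tau_g}+b_t+D\Xi_t\big)\,dt=\widetilde O(n^{3/4}/j).$$
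The last step uses Cauchy–Schwarz with (3), (5), (6) and Lemma 1(c).

There are $j/\beta$ runs of each type and $O(L)$ types, so all runs together cost $\widetilde O(B)$. Markov's inequality completes the proof. ∎

## D Proof of Theorem 2

Assume that the tester accepts with probability at least $1/3$. We work with a trajectory and its anchor estimates, whose joint law does not depend on $j$. The filtration includes each estimate from its anchor time onward, and includes all the times $g^\pm$ from the start.

Put $\Delta_t=p_t-q_t$ and
$$A_M(t)=\|\Delta_t\|^2_{1/(p_t+1/M)},\qquad \rho_t=\|\Delta_t\|_{1/(w_g+p_t)}.$$
Call $t$ *quiet* if $A_D(t)<3$, and *loud* otherwise.

- At a quiet time, let $M_t$ be the largest power of two $M\in[D,B]$ with $A_M(t)<3D/M$, and set $\sigma_t=0$.
- At a loud time, let $\sigma_t$ be the largest power of two not exceeding $\max\{1,\min(\rho_t,\sqrt{\tau_g})\}$.

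Define
$$Z_t=\int_0^t\kappa_g\sigma_s\,ds,\qquad \zeta=T\wedge\inf\{t:Z_t=1\text{ or }R_t\notin(1/2,2)\},$$
where $g$ is the cell containing $s$. On $\{t<\zeta\}$, the restrictions of $\mathbb P$ and $\mathbb Q$ to $\mathcal F_t$ are within a factor of two.

By Lemma 3, it follows that under either law the caps used at a fixed time $t<\zeta$ are valid for *both* $p_t$ and $q_t$, outside a negligible event. Valid caps give $\rho_t^2\le\sum_u(p_t(u)+q_t(u))/w_g(u)\le3\tau_g$. Hence, at loud times,
$$\rho_t\le2\sigma_t.\tag{7}$$

Finally, for $\nu\in\{p,q\}$, set
$$V_g^\nu=\max\{\|\nu_{g^+}-p_{g^-}\|^2_{1/w_g},\,\hat e_g\},$$
$$\Gamma_t=\kappa_g+\mathbb E_{\mathbb P}\big[\sqrt{V_g^p}\,\big|\,\mathcal F_t\big]+\mathbb E_{\mathbb Q}\big[\sqrt{V_g^q}\,\big|\,\mathcal F_t\big].$$

**Lemma 5 (Consequences of Acceptance).** *Under both $\mathbb P$ and $\mathbb Q$,*
$$\mathbb E\int_0^\zeta\frac{\mathbf 1\{t\text{ quiet}\}}{M_t}\,dt\lesssim\frac{L^2}B,\qquad \mathbb E\int_0^\zeta\sigma_t\Gamma_t\,dt\lesssim L\beta,\qquad \Pr[Z_\zeta=1]\lesssim\beta .$$

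**Lemma 6 (Hindsight).** *For $t<\zeta$, let $E_t=\sum_u(w_g(u)-2p_t(u))_+$. Then $\rho_t\le\Gamma_t$ and $\sqrt{E_t}\lesssim\Gamma_t$.*

For every vector $f$ with $\|f\|_\infty\le1$, Cauchy–Schwarz gives
$$|\langle\Delta_t,f\rangle|\le\begin{cases}\sqrt{3D/M_t}\,\sqrt{\|f\|_{p_t}^2+n/M_t}&\text{if }t\text{ is quiet},\\[3pt] \rho_t\sqrt{3\|f\|_{p_t}^2+E_t}&\text{if }t\text{ is loud}.\end{cases}\tag{8}$$

Take $f=\Delta_t/(p_t+q_t)$, with $0/0=0$. Then $\langle\Delta_t,f\rangle=h_t$, as defined in Section 4, and $\|f\|_{p_t}^2\le h_t$. Solving (8) for $h_t$ gives $h_t\lesssim n^{3/4}/M_t$ at quiet times. At loud times, (7) and Lemma 6 give
$$h_t\lesssim\rho_t(\rho_t+\sqrt{E_t})\lesssim\sigma_t\Gamma_t .$$
By Lemma 5,
$$\mathbb E_{\mathbb P}\int_0^\zeta h_t\,dt\lesssim L^2\beta.\tag{9}$$

Under $\mathbb P$, revealing $u$ multiplies $\sqrt{R_t}$ by $\sqrt{q_t(u)/p_t(u)}$, and this occurs at rate $p_t(u)$. The drift of $\sqrt{R_t}$ is therefore
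$$-\tfrac12\sqrt{R_t}\sum_u\big(\sqrt{p_t(u)}-\sqrt{q_t(u)}\big)^2\ \ge\ -\tfrac12\sqrt{R_t}\,h_t .$$
Let $H_\zeta^2$ be the squared Hellinger distance between $\mathbb P$ and $\mathbb Q$ on $\mathcal F_\zeta$. Optional stopping and (9) give
$$H_\zeta^2=2-2\,\mathbb E_{\mathbb P}\sqrt{R_\zeta}\lesssim L^2\beta .$$

Let $\mathcal U$ be the event that $z_\zeta$ still contains a mask. On $\mathcal U$, either $R_\zeta\notin(1/2,2)$, or $Z_\zeta=1$, or some clock exceeds $T$. For $r\notin(1/2,2)$ we have $1+r\le18(1-\sqrt r)^2$. Consequently,
$$\mathbb P(\mathcal U)+\mathbb Q(\mathcal U)\le18H_\zeta^2+O(\beta)+2de^{-T}\lesssim L^2\beta.\tag{10}$$
Outside $\mathcal U$, the stopped history determines $X$. Apply data processing to the joint law of the stopped history and $X$. This gives
$$H^2(p,q)\le H_\zeta^2+\mathbb P(\mathcal U)+\mathbb Q(\mathcal U)\lesssim L^2\beta .$$
Choosing $B$ so that this bound is below $\varepsilon^2$, and applying Theorem 1, gives the stated tester. ∎

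## E Proof of Theorem 3

We keep the assumption and notation of Appendix D. Choose $\varphi:[S]^d\to\{0,1\}$ with $\mathbb E_q\varphi-\mathbb E_p\varphi=\mathrm{TV}(p,q)$, and let $G(z)=\mathbb E_{p_z}\varphi$.

For a symbol $u$ of a masked coordinate, let $\gamma_t(u)=G(z_t+u)-G(z_t)$, where $z_t+u$ is the state obtained by revealing $u$. Set $\gamma_t(u)=0$ for all other symbols, and put $\lambda_t=\|\gamma_t\|_{p_t}^2$.

Under $\mathbb P$, the process $G(z_t)$ is a martingale with values in $[0,1]$. Thus
$$\langle p_t,\gamma_t\rangle=0,\qquad \mathbb E_{\mathbb P}\int_0^\infty\lambda_t\,dt\le1.\tag{11}$$

**Lemma 7 (Influence Forces Movement).** *For $t<\zeta$, we have $\sqrt{\lambda_t}\lesssim\Gamma_t$.*

Under $\mathbb Q$, before time $\zeta$, the drift of $G(z_t)$ is $\langle q_t,\gamma_t\rangle=-\langle\Delta_t,\gamma_t\rangle$. Outside $\mathcal U$ we have $G(z_\zeta)=\varphi(X)$. Therefore
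$$\mathrm{TV}(p,q)\le\mathbb Q(\mathcal U)+2\,\mathbb E_{\mathbb P}\int_0^\zeta|\langle\Delta_t,\gamma_t\rangle|\,dt .$$

Apply (8) with $f=\gamma_t$. At loud times, (7) and Lemmas 6 and 7 bound the integrand by $O(\sigma_t\Gamma_t)$. By Lemma 5, these times contribute $O(L\beta)$.

At quiet times, the integrand is $O(\sqrt{D\lambda_t/M_t}+n^{3/4}/M_t)$. By Cauchy–Schwarz, (11) and Lemma 5, these times contribute $O(L\sqrt{D/B}+L^2\beta)$.

Adding (10) proves the distance bound. Choosing $B$ so that it is below $\varepsilon$, and applying Theorem 1, gives the stated tester. ∎

## F Proof of Theorem 4

For a product distribution with full support, a subcube query can be simulated by overwriting coordinates of an ordinary sample. It therefore suffices to bound the number of ordinary samples.

Let $m=d(S-1)$. If $m$ is bounded by a constant, both claims follow from the $\Omega(1/\varepsilon^2)$ bound for testing one coin. Assume that $m$ is large.

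Fix $\alpha,\mu\in(0,1/2]$ and a small constant $c$, with $\alpha\mu\le c$. Put
$$M=c\Big(\frac{m^{3/4}}{\alpha\mu}+\frac{\sqrt m}{\alpha^2\mu}\Big),\qquad \lambda=\frac{M\mu}m .$$
Since $S\le d^3$, we have $M\ge m^{3/4}\ge S-1$.

**Construction.** Give every symbol $(i,S)$ weight $1$ in both distributions. Independently, declare each of the other $m$ symbols heavy or light, with equal probability.

- A heavy symbol has weight $1/M$ in both distributions.
- Under the null, a light symbol has weight $\mu/m$ in both.
- Under the alternative, a light symbol has weights $(1\pm\alpha)\mu/m$ in $p$ and $(1\mp\alpha)\mu/m$ in $q$, with an independent uniform sign.

Normalize within each coordinate and take the product over coordinates. All normalizers lie in $[1,3]$, and $p=q$ under the null.

**Separation.** Under the alternative, let $A$ be the set of light symbols whose weight is larger in $p$. With probability at least $0.99$, we have $|A|\ge m/8$.

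The two normalizers of a coordinate differ by at most $2\alpha\mu\le\alpha$. Hence each $u\in A$ satisfies $p(u)\ge(1+\alpha)q(u)$ and $q(u)\ge\mu/(6m)$. Also $\sum_{u\in A}p(u)\le3\mu/2\le3/4$.

The probability that a sample avoids $A$ is thus at least $1/4$ under $p$. Under $q$, it is larger by a factor of at least $1+\alpha\mu/48$. The complementary event has probability $O(\mu)$ under both distributions. It follows that
$$\mathrm{TV}(p,q)\gtrsim\alpha\mu,\qquad H^2(p,q)\gtrsim\alpha^2\mu .$$

**Indistinguishability.** For each symbol and each distribution, give the tester an independent Poisson count with mean $M$ times the unnormalized weight. Except with probability $2de^{-M/8}$, every coordinate receives at least $M/2$ counts from each distribution. Ordering these at random produces $\lfloor M/2\rfloor$ independent samples from each of $p$ and $q$.

Under both hypotheses, the count pairs $(k,l)$ of different symbols are independent. Let $\chi^2$ be the divergence of the alternative from the null for one of the $m$ random symbols. The probabilities of $(k,l)$ differ by
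$$\tfrac12e^{-2\lambda}\frac{\lambda^{k+l}}{k!\,l!}\Big(\mathbb E_\pm(1\pm\alpha)^k(1\mp\alpha)^l-1\Big).$$
The bracket vanishes for $k+l\le1$, and its absolute value is always at most $\alpha^22^{k+l}$. The heavy case makes the null probability at least $e^{-2}/(2\,k!\,l!)$. Thus $\chi^2\lesssim\alpha^4\lambda^4$ when $\lambda\le1$. By convexity, we also have $\chi^2\le\cosh(2\lambda\alpha^2)-1$.

Put $y=m^{-1/4}/\alpha$, so that $\lambda=c(y+y^2)$. Use the first bound if $y\le1$ and the second if $y>1$. In both cases $m\chi^2\lesssim c^2$. For small $c$, the two observation laws are within total variation distance $0.1$, so $\Omega(M)$ samples are necessary.

For total variation, take $\mu=1/2$ and $\alpha=C\varepsilon$. For Hellinger distance, take $\alpha=1/2$ and $\mu=C\varepsilon^2$. Here $C$ is a sufficiently large constant, and $\varepsilon_0$ is chosen to meet the constraints on $\alpha$ and $\mu$. ∎

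## G Proofs of Supporting Lemmas

### G.1 Proof of Lemma 1

Let $\psi(a)=a-1-\log a$. Since $p_t$ is a martingale,
$$\Phi(t)-\Phi(r)=\mathbb E\sum_u\psi\Big(\frac{p_t(u)+\eta}{p_r(u)+\eta}\Big)\ge0 .$$
The total increase is at most $n\log(1+1/\eta)\le nL$.

The inequality $\psi(a)\ge(a-1)^2/(2\max(1,a))$ gives
$$\psi(y/x)\ge\frac{(y-x)^2}{4x}\qquad\text{for }0<x,y\le2.\tag{12}$$
This proves (a). The event in (b) implies $p_t(u)+\eta\le\frac12(p_r(u)+\eta)$, and $\psi\ge1/8$ on $(0,1/2]$. This proves (b).

For (c), apply (12) to each jump, using the rates and jump sizes from Appendix B. We obtain
$$\Phi'(t)\ge\frac14\,\mathbb E\sum_{u}\sum_{v:\,p_t(v)>0}\frac{\mathrm{Cov}_{p_t}(u,v)^2}{(p_t(u)+\eta)\,p_t(v)}\ge\frac14\,\mathbb Eb_t^2 .$$
Integrating completes the proof. ∎

### G.2 Proof of Lemma 2

All inner products here are weighted by $W$. Let $\xi=\mathbf 1_Y-\mathbf 1_{Y'}$ have covariance operator $\Sigma$, so that $\|\Sigma\|_F\le b_W(\nu)+b_W(\nu')$. Write $\bar\xi=m+\bar e$ and $\bar\xi'=m+\bar e'$. One copy $U$ of the statistic satisfies
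$$U-\|m\|^2=\langle m,\bar e\rangle+\langle m,\bar e'\rangle+\langle\bar e,\bar e'\rangle,$$
$$v^2:=\mathrm{Var}\,U=\frac{2\langle m,\Sigma m\rangle}N+\frac{\|\Sigma\|_F^2}{N^2}.$$
Hence $\mathbb EU^2\le2\|m\|^4+2\|\Sigma\|_F^2/N^2$. Part (b) is trivial if $\|m\|^2\ge y$. Otherwise it follows from Markov's inequality and a union bound.

For (a), condition both distributions on $W(x)\le\tau$. This alters the samples only on a negligible event, and the new mean difference satisfies $\|m\|^2\ge0.9y$. We now have $\|\xi-m\|^2\le8\tau$. The linear terms obey
$$\mathbb E\langle m,\bar e\rangle^4\le3v^4+8\tau\|m\|^2v^2/N^2 .$$

Expand $\langle\bar e,\bar e'\rangle^4$ into products of centered samples. A term has nonzero mean only if, in each of the two batches, its four indices are all equal or form two pairs. There are three cases.

- Both batches form pairs. There are at most $9N^4$ such terms, each with mean at most $\|\Sigma\|_F^4$.
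- Exactly one batch forms pairs. There are at most $6N^3$ such terms, each with mean $\mathbb E\langle\xi-m,\Sigma(\xi-m)\rangle^2\le8\tau\|\Sigma\|_F^3$.
- Neither batch forms pairs. There are $N^2$ such terms, each with mean at most $64\tau^2\|\Sigma\|_F^2$.

Divide by $N^8$ and use $\|\Sigma\|_F\le Nv$. With $\omega=\|m\|\sqrt\tau/N+\tau/N^2$, we obtain
$$\mathbb E(U-\mathbb EU)^4\lesssim v^4+v^2\omega^2 .$$

If $v\le\omega$, Chebyshev's inequality gives $\Pr[U\ge\mathbb EU-2\omega]\ge3/4$. If $v>\omega$, the fourth central moment is $O(v^4)$. For any nonzero centered variable $K$, Cauchy–Schwarz and Hölder give
$$\Pr[K\ge0]\ge\frac{(\mathbb E|K|)^2}{4\,\mathbb EK^2}\ge\frac{(\mathbb EK^2)^2}{4\,\mathbb EK^4}.$$
In both cases, $U\ge\|m\|^2-2\omega$ with probability bounded below by an absolute constant. The assumption on $N$ gives $\|m\|^2-2\omega\ge y/2$. The maximum of $L$ copies therefore falls below $y/2$ with probability $e^{-\Omega(L)}$. ∎

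### G.3 Proof of Lemma 3

For $r<0$, the cap holds for every string. For $r\ge0$, condition on $X$ and $\mathcal F_r$. Let $K$ be the total weight of the symbols of $X$ that are still masked at time $r$. Each is revealed in $(r,r+\theta]$ independently, with probability between $1/(2D)$ and $1/D$. This gives the bound on $\mathbb E\tau$.

If $K\le4DLF$, then $W(X)\le\tau$. Otherwise, the weight revealed in the interval has mean at least $K/(2D)\ge2LF$. By Chernoff's bound, it is at least $K/(4D)$ except with probability $e^{-L/4}$.

Thus $\Pr[W(X)>\tau]\le e^{-L/4}$. Both $W$ and $\tau$ are $\mathcal F_t$-measurable, and $X$ has conditional law $\nu_t$. By Markov's inequality, the cap is invalid with probability at most $e^{-L/8}$. ∎

### G.4 Proof of Lemma 4

At a stage where (1) holds,
$$w\le w'\le w+2p_z,\qquad p_z+\eta\le4(1+F/N)\,w'.$$

In case (a), the cap remains valid for $1/w'$, and $\|p_z-q_z\|_{1/w'}^2\ge s^2/2$. Apply Lemma 2(a) with $y=s^2/2$. Each stage below the query limit then terminates only on a negligible event.

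In case (b), the mean difference is zero and $b_{1/w'}(p_z)\le4(1+F/N)\,b(z)$. By Lemma 2(b), a stage fails to terminate with probability at most $1/4$ once
$$N\ge C\sqrt L\,\big(b(z)/s^2+\sqrt{b(z)F}/s\big),$$
for a large constant $C$. The stages are independent, and the stage with parameter $N$ costs $O(LN)$. Summing the geometric series proves the claim. ∎

### G.5 Proof of Lemma 5

Say that a job *stalls* if it alone would exceed the query limit. The tester accepts with probability at least $1/3$. Therefore a job with $K$ independent copies stalls with probability at most $2/K$.

**Spot checks.** Suppose that $R_t\in(1/2,2)$ and $A_M(t)\ge3D/M$. By Lemma 3 and Proposition 1(b), the cap of $\mathsf{Spot}(t,M)$ is valid for both $p_t$ and $q_t$ outside a negligible event. Indeed, $1/w_u\le8W'_u$ except on the symbols counted in that cap, and each of those has weight at most $M$.

By (1), $w+p_t\le3(p_t+1/M)$. Lemma 4(a) therefore shows that this spot check stalls. It follows that
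$$\mathbb E_{\mathbb P}\int_0^\zeta\mathbf 1\{A_M(t)\ge3D/M\}\,dt\lesssim TM/B .$$
If $M_t=M<B$, the event in this display occurs at level $2M$. Times with $M_t=B$ contribute at most $T/B$ to the first integral in the lemma. Summing over $M$ proves the first bound.

**Runs.** Fix $\nu$ and work under the law of a $\nu$-trajectory. Define $I_1(g)=1$ and, for $j\ge2$,
$$I_j(g)=\mathbf 1\{V_g^\nu\ge j^2\kappa_g^2\}.$$

Consider a cell with $g<\zeta$. Outside a negligible event, $\tau_g$ is valid for both $\nu_{g^+}$ and $p_{g^-}$. The first assertion is Lemma 3. The second also uses $R_{g^-}\in(1/2,2)$ when $\nu=q$. By Lemma 2(a), $\mathsf{Run}(\nu,j)$ flags the cell whenever $I_j(g)=1$. Validity and $\hat e_g\le2n$ also give $V_g^\nu\le3\tau_g$. Hence
$$\kappa_g+\sqrt{V_g^\nu}\le3\kappa_g\sum_jj\,I_j(g),\tag{13}$$
where $j$ ranges over the powers of two in $[1,\sqrt D]$.

A check of level $\sigma_t$ at a loud time $t<\zeta$ stalls outside a negligible event. For $\sigma_t=1$, this is the spot-check argument above with $M=D$. For $\sigma_t\ge2$, it is Lemma 4(a). The Poisson rates are polynomially bounded, so the expected number of exceptions is negligible.

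Given the trajectory, the estimates and the flags, the number of these checks is Poisson with mean
$$\int_0^\zeta\kappa_g\sigma_t\mathbf 1\{g\text{ flagged}\}\,dt\le Z_\zeta\le1 .$$
The probability that there is at least one is therefore at least half this mean. Since there are $j/\beta$ copies of the run,
$$\mathbb E\int_0^\zeta\kappa_g\sigma_tI_j(g)\,dt\lesssim\beta/j.\tag{14}$$

For $j=1$, this gives $\Pr[Z_\zeta=1]\le\mathbb EZ_\zeta\lesssim\beta$. Combining (13) and (14) gives
$$\mathbb E\int_0^\zeta\sigma_t\big(\kappa_g+\sqrt{V_g^\nu}\big)\,dt\lesssim L\beta .$$
The factor $\sigma_t\mathbf 1\{t<\zeta\}$ is $\mathcal F_t$-measurable, so we may replace $\sqrt{V_g^\nu}$ by its conditional expectation. Finally, switching between $\mathbb P$ and $\mathbb Q$ before $\zeta$ costs at most a factor of two. Adding the bounds for $\nu=p$ and $\nu=q$ completes the proof. ∎

### G.6 Proof of Lemma 6

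The vectors $w_g$ and $p_{g^-}$ are $\mathcal F_t$-measurable. Under the law of a $\nu$-trajectory, Jensen's inequality gives
$$\|\nu_t-p_{g^-}\|_{1/w_g}\le\mathbb E\big[\|\nu_{g^+}-p_{g^-}\|_{1/w_g}\,\big|\,\mathcal F_t\big].$$
Add these inequalities for $\nu=p$ and $\nu=q$. This yields $\rho_t\le\|\Delta_t\|_{1/w_g}\le\Gamma_t$.

Call $u$ *dropped at level $\ell$* if it is high at the past anchor of that level and $p_t(u)\le2^{-\ell}$. Let
$$e=\sum_\ell2^{-\ell}\,\#\{u\text{ dropped at level }\ell\}.$$
If $w_g(u)=2^{-\ell}>1/D$, then $u$ is high at the past anchor of level $\ell+1$. So either $w_g(u)<2p_t(u)$, or $u$ is dropped at level $\ell+1$. Symbols with $w_g(u)=1/D$ contribute at most $n/D=D$ to $E_t$. Therefore $E_t\le D+2e$.

Condition on $\mathcal F_t$ under $\mathbb P$. By Markov's inequality, a symbol dropped at level $\ell$ has marginal at most $2\cdot2^{-\ell}$ at the next anchor with probability at least $1/2$. By (2), it is low there with probability at least $1/3$.

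Let $e'$ be the part of the sum $e$ that comes from symbols that are low at their next anchors. Then $e'\le\min(e,\hat e_g)$ and $\mathbb E[e'\mid\mathcal F_t]\ge e/3$. If $e>0$, this gives
$$\mathbb E\big[\sqrt{\hat e_g}\,\big|\,\mathcal F_t\big]\ge\frac{\mathbb E[e'\mid\mathcal F_t]}{\sqrt e}\ge\frac{\sqrt e}3 .$$
Together with $\sqrt D\le\kappa_g$, this proves $\sqrt{E_t}\lesssim\Gamma_t$. ∎

### G.7 Proof of Lemma 7

If $\lambda_t\le2D+E_t$, the claim follows from Lemma 6. Assume otherwise. All expectations below are under $\mathbb P$, conditional on $\mathcal F_t$.

Let $F=\langle\gamma_t,\mathbf 1_X\rangle$. By (11), $\mathbb EF=0$, and
$$\mathbb E[F\varphi(X)]=\sum_up_t(u)\gamma_t(u)\big(G(z_t)+\gamma_t(u)\big)=\lambda_t .$$
Since $0\le\varphi\le1$, it follows that $\mathbb E|F|=2\,\mathbb EF_+\ge2\lambda_t$.

Each masked coordinate is revealed by time $g^+$ independently, with probability $\pi=1-e^{-(g^+-t)}\ge1/(2D)$. The estimator
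$$\hat F=\frac1\pi\sum_{u\text{ revealed in }(t,g^+]}\gamma_t(u)$$
is $\mathcal F_{g^+}$-measurable and satisfies $\mathbb E(\hat F-F)^2\le\lambda_t/\pi\le2D\lambda_t$.

The conditional mean $\bar F=\mathbb E[F\mid\mathcal F_{g^+}]=\langle\gamma_t,p_{g^+}\rangle$ has no larger squared error. Hence
$$\mathbb E|\bar F|\ge2\lambda_t-\sqrt{2D\lambda_t}\ge\lambda_t .$$
Because $\mathbb E\bar F=0$, every constant $c$ satisfies $\mathbb E|\bar F-c|\ge\frac12\mathbb E|\bar F|$. Take $c=\langle\gamma_t,p_{g^-}\rangle$. By Cauchy–Schwarz,
$$\lambda_t/2\le\|\gamma_t\|_{w_g}\,\mathbb E\|p_{g^+}-p_{g^-}\|_{1/w_g}\le\sqrt{2\lambda_t+E_t}\;\Gamma_t\le\sqrt{3\lambda_t}\;\Gamma_t .$$
Thus $\sqrt{\lambda_t}\le2\sqrt3\,\Gamma_t$. ∎
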